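# The cost of uniform convergence for a set of global optimization problems with common rough Gaussian criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many trials are needed to solve a set of global optimization problems to a common accuracy. The problems are monotone scalarizations, with slopes bounded above and below, of the same $s$ black-box criteria on an $N$-dimensional cube. The criteria are a Hölder trend plus a Gaussian field of Matérn type with smoothness $0<H<1$. For every finite or countable set of problems, a small error $\varepsilon$ with failure probability $\alpha\le\varepsilon^{4N/H}$ costs $\ln^{N/(2H)}(1/\alpha)$ times the mean number of dyadic cubes of side at least $\varepsilon^{1/H}$ that contain a solution. This holds up to constants independent of the set, and one parallel algorithm attains it for all sets. Two laws follow for mean error $\varepsilon$. Weighted sums cost, in order of magnitude, one problem times the covering number of the weights at radius $1/\ln(1/\varepsilon)$. Any $q$ reference-point problems cost $O(q^{1-\gamma})$ times one problem, where $\gamma>0$. For at most $1/\varepsilon$ problems, both laws remain true if every minimizer must also be located to accuracy $\varepsilon$.

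**Keywords** global optimization · uniform convergence · scalarization · average-case complexity · parallel computing

## 1 Introduction

We study a series of global optimization problems

$$\varphi_\lambda^*=\min\{\varphi_\lambda(y):y\in D\},\qquad \varphi_\lambda(y)=\Psi_\lambda(y,F(y)),\qquad \lambda\in\Lambda, \tag{1}$$

where $D=[0,1]^N$ and $\Lambda$ is finite or countable. The vector of criteria $F=(f_1,\dots,f_s)$ is a black box. Computing it at one point is called a *trial*, and only trials are counted as cost. The functions $\Psi_\lambda(y,z)$ are known and nondecreasing in each $z_j$. For common constants $L\ge1$ and $0<H<1$ and all $t\ge0$ they satisfy

$$t/L\le\Psi_\lambda(y,z+t\mathbf 1)-\Psi_\lambda(y,z)\le t,\qquad |\Psi_\lambda(y,z)-\Psi_\lambda(y',z)|\le L|y-y'|^H. \tag{2}$$

Here $\mathbf 1=(1,\dots,1)$ and $|\cdot|$ is the maximum norm. Examples are weighted sums $\sum u_jz_j$ with $u$ in the unit simplex, reference-point functions $\max_j(z_j-\lambda_j)$, and Chebyshev functions with weights in $[1/L,1]$.

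Barkalov and Strongin [1] posed the task of solving a series with *uniform convergence*, so that the estimates in all problems have comparable accuracy throughout the search. They named scalarization as a source of such series. Their analysis compares the lengths of the search intervals containing the solutions, but does not bound the number of trials. In their experiments the problems are unrelated, and a series costs about as much as its members solved separately. In (1), however, each trial informs every problem, and Gergel and Kozinov [2] observed large savings from such reuse. The question is how large these savings can be.

Worst-case analysis says little here, since worst-case optimal methods simply cover the domain [3]. Instance-dependent bounds are available for a single Lipschitz problem [4,5]. We use the average-case setting, which also underlies the information-statistical algorithms [6]. For one problem on the Wiener space, the mean error of $n$ trials is at least of order $\exp(-cn/\ln n)$ [7]. Every polynomial rate is attainable [8], and $O(\ln^2(1/\varepsilon))$ trials suffice on average [9]. For families of scalarizations there are bounds on hypervolume regret [10]. These results do not determine the cost of a given series.

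This study has two goals:

- to find the least cost of uniform convergence for an arbitrary series (1), together with a parallel method attaining it;
- to find how this cost grows with the series for the standard scalarizations.

We treat rough Gaussian criteria in any fixed dimension. Their paths are Hölder but not Lipschitz continuous. Theorem 1 shows that, for small $\varepsilon$ and failure probability at most $\varepsilon^{4N/H}$, the cost is determined up to constants by the geometry of the solution set. The consequences for mean error $\varepsilon$ and $s\ge2$ are as follows. The constants $c,C,\gamma>0$ depend on the model but not on the series.

| Series | Cost divided by the cost of one problem |
|---|---|
| $q$ problems with independent black boxes (for comparison) | at least $q$ |
| any $q$ reference-point problems | at most $Cq^{1-\gamma}$ |
| suitable $q\le1/\varepsilon$ reference-point problems | at least $cq^{\gamma}$ |
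| weighted sums with weights in any set $U$ | of the order of the covering number of $U$ at radius $1/\ln(1/\varepsilon)$ |
| weighted sums on a uniform grid of $q$ weights | of order $\min\{q,\ln^{s-1}(1/\varepsilon)\}$ |

Section 2 describes the model and Section 3 the algorithm. Section 4 proves that the algorithm is optimal in order for every series. Section 5 treats the two standard scalarizations, and Section 6 gives the conclusions.

## 2 Stochastic model of the criteria

Let

$$F(y)=F_0(y)+A\,(X_1(y),\dots,X_s(y))^T,\qquad y\in R^N, \tag{3}$$

where $A$ is an invertible matrix. The trend $F_0$ is any deterministic function with $|F_0|\le L$ and $|F_0(y)-F_0(y')|\le L|y-y'|^H$. The $X_i$ are independent copies of a continuous centered stationary Gaussian field $X$. Its spectral density $\Gamma(\zeta)$ lies between two positive multiples of $(1+|\zeta|)^{-N-2H}$. This includes the Matérn fields of smoothness $H$.

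The positive constants $c,C,\varepsilon_0$ may change from line to line and depend only on $N,s,H,L,A,\Gamma$. The sign $\asymp$ denotes two-sided bounds with such constants. Put $\kappa=N/(2H)$.

A *method* chooses trial points in $D$ and a stopping time by measurable rules that may be adaptive and randomized. It returns numbers $\hat\varphi_\lambda$, and its error is $e=\sup_\lambda|\hat\varphi_\lambda-\varphi_\lambda^*|$. We consider the infimum of the mean number of trials under three requirements:

- $n(\varepsilon,\alpha)$ corresponds to $P\{e>\varepsilon\}\le\alpha$;
- $n(\varepsilon)$ corresponds to $Ee\le\varepsilon$;
- $n^*(\varepsilon)$ corresponds to $E\sup_\lambda\big(|\hat\varphi_\lambda-\varphi_\lambda^*|+|\hat y_\lambda-y_\lambda^*|\big)\le\varepsilon$, where the method also returns points $\hat y_\lambda$.

The minimizer $y_\lambda^*$ is almost surely unique by Lemma 3 below. The last requirement includes the coordinatewise accuracy used in [1].

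Let $\mathcal Q_k$ be the set of closed dyadic subcubes of $D$ of *level* $k$, that is, of side $2^{-k}$. Put $r_k=2^{-kH}$. Let $S$ be the set of global minimizers of all problems in the series, and define

$$\nu_k=E\,\#\{Q\in\mathcal Q_k:Q\cap S\ne\emptyset\},\qquad T(x)=\sum_{0\le k\le x}\nu_k .$$

Then $1=\nu_0\le\nu_1\le\dots$. For $Q\in\mathcal Q_k$, let $2Q$ be the concentric cube of double side and put

$$\omega_Q=r_k^{-1}\max_{y,z\in2Q}|F(y)-F(z)|.$$

We recall some standard Gaussian facts [11,12]. The spectral assumption gives

$$E(X(y+v)-X(y))^2=\int|e^{i\langle\zeta,v\rangle}-1|^2\Gamma(\zeta)\,d\zeta\le C|v|^{2H}. \tag{4}$$

By the entropy bound and Gaussian concentration, the oscillation of $F$ on any fixed cube of side $h\le4$ satisfies

$$P\{\operatorname{osc}F>th^H\}\le Ce^{-ct^2}. \tag{5}$$

The Cameron–Martin norm $\|\cdot\|$ of $F$ is equivalent to the norm of the Sobolev space $W_2^\sigma$, where $\sigma=N/2+H$. Functions $g$ of this space correspond to the variables $\hat g$ in the closed linear span of $F-F_0$, with $g(y)=E\hat gF(y)$ and $E\hat g^2=\|g\|^2$. For a Borel set $B$,

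$$P\{F+g\in B\}=E\,1_B(F)\exp(\hat g-\|g\|^2/2). \tag{6}$$

The Cauchy–Schwarz, Hölder and Markov inequalities give, respectively,

$$P\{F\in B\}^2\le e^{\|g\|^2}P\{F+g\in B\}\,P\{F-g\in B\}, \tag{7}$$

$$P\{F+g\in B\}\le P\{F\in B\}^{1-\tau}e^{\|g\|^2/(2\tau)},\qquad 0<\tau<1, \tag{8}$$

$$P\{F\in B,\ \hat g>x\}\le e^{-\tau x+\tau^2\|g\|^2/2}P\{F+\tau g\in B\},\qquad \tau>0. \tag{9}$$

For a fixed smooth compactly supported $\chi$, a fixed $\tau\ge0$ and all $k\ge0$, scaling gives

$$\|r_k\chi(2^k(\cdot-y))\|_{W_2^\tau}\le C2^{k(\tau-\sigma)}. \tag{10}$$

Hence each $Q\in\mathcal Q_k$ carries two smooth functions with values in $[0,r_k]$ and $W_2^\sigma$-norm at most $C$. The first, $b_Q$, equals $r_k$ on $Q$ and vanishes outside $2Q$. The second, $b_Q^\circ$, equals $r_k$ at the center $y_Q$ of $Q$ and vanishes outside the interior of $Q$.

## 3 An algorithm for a series with common search information

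Fix $\alpha\le1/2$ and put

$$\theta=\ln(1/\alpha),\qquad \rho_k=\beta\sqrt{\theta+k}\;r_k .$$

By (5) and a union bound, the constant $\beta\ge1$ can be chosen so that the event

$$\Omega=\{(\omega_Q+L)r_k\le\rho_k\ \text{ for all }k\text{ and all }Q\in\mathcal Q_k\} \tag{11}$$

has probability at least $1-\alpha$. At stage $0$ the only active cube is $D$. Stage $k$ follows these rules.

1. Carry out trials at the centers of the active cubes of level $k$, using $p$ processors for up to $p$ trials per iteration.

2. For each problem, let $\hat y_\lambda$ be the best of all trial points so far, and put $\hat\varphi_\lambda=\varphi_\lambda(\hat y_\lambda)$. Stop if $\rho_k\le\varepsilon$.

3. For each active cube compute the *characteristic*
$$R(Q)=\rho_k-\inf_\lambda\big(\varphi_\lambda(y_Q)-\hat\varphi_\lambda\big). \tag{12}$$

4. Take the children of the cubes with $R(Q)\ge0$ as the active cubes of level $k+1$.

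Subdivision with confidence bounds is a standard device for one Gaussian objective [9,13]. The use of one characteristic for all problems follows [1].

On $\Omega$, every $\varphi_\lambda$ oscillates by at most $\rho_k$ on each cube of level $k$. An active cube meeting $S$ therefore has $R(Q)\ge0$, and by induction all cubes of the current level that meet $S$ are active. Thus on $\Omega$, after every stage $k$,

$$0\le\hat\varphi_\lambda-\varphi_\lambda^*\le\rho_k\qquad\text{for all }\lambda\in\Lambda . \tag{13}$$

So the search can be interrupted after any stage with the same error bound for all problems.

## 4 The cost of uniform convergence

Call $y\in D$ *$\eta$-optimal* for problem $\lambda$ if $\varphi_\lambda(y)\le\varphi_\lambda^*+\eta$. For $Q\in\mathcal Q_k$ and continuous $f$ put

$$G_Q(f)=\inf_\lambda\Big[\min_{y\in Q}\Psi_\lambda(y,f(y))-\min_{y\in D}\Psi_\lambda(y,f(y))\Big],\qquad Z_k(t)=\sum_{Q\in\mathcal Q_k}P\{G_Q(F)\le tr_k\}.$$

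Monotonicity and (2) make $\Psi_\lambda$ 1-Lipschitz in $z$. Hence $G_Q$ is 2-Lipschitz for the uniform norm $\|\cdot\|_\infty$ on $D$. It does not increase when $Q$ is replaced by an ancestor, so

$$Z_k(2^{jH})\le2^{jN}Z_{k-j}(1),\qquad j\ge0, \tag{14}$$

where $Z_i(1)=1$ for $i<0$.

The first lemma shows that cubes with an approximate solution are not much more numerous than cubes with an exact one. For one fractional Brownian field, the idea of relating near-optimality to the position of the extremum goes back to Molchan [14].

**Lemma 1** *For every series, all $k\ge0$ and all $t\ge1$, we have $Z_k(t)\le Ct^{N/H}\nu_k$.*

*Proof.* Apply (7) to $B=\{f:G_Q(f)\le r_k\}$ and $g=2Lb_Q\mathbf 1$.

Suppose $F+g\in B$. Then for some $\lambda$ the perturbed minimum over $Q$ exceeds the perturbed minimum over $D$ by less than $2r_k$. The perturbation raises the objective by at least $2r_k$ on $Q$ and leaves it unchanged outside $2Q$. Hence $\min_Q\varphi_\lambda<\varphi_\lambda(z)$ for all $z\in D\setminus2Q$, and $S$ meets $2Q$. The mean number of cubes with this last property is at most $3^N\nu_k$.

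If $F-g\in B$, then $G_Q(F)\le5Lr_k$.

Take square roots in (7), sum over $Q$ and use the Cauchy–Schwarz inequality. For a fixed $j\ge1$ with $2^{jH}\ge5L$, this and (14) give

$$Z_k(1)^2\le C\nu_kZ_k(5L)\le C_1\nu_kZ_{k-j}(1),$$

where we may take $C_1\ge1$. Since $\nu_k\ge1$ is nondecreasing, induction yields $Z_k(1)\le C_1\nu_k$. The case of general $t$ follows from (14). ∎

The second lemma shows that near-optimal cubes seldom have large oscillation. The weights in it will be needed in Section 5.

**Lemma 2** *Let finitely many dyadic cubes $Q$, of levels $k(Q)$, be given weights $w_Q\ge0$ and functionals $J_Q$ that are 4-Lipschitz for $\|\cdot\|_\infty$. Suppose that*

$$\sum_Qw_QP\{J_Q(F)\le tr_{k(Q)}\}\le Mt^{(N+1)/H}\qquad\text{for all }t\ge1 .$$

*Then for $t\ge4L$,*

$$\sum_Qw_QP\{J_Q(F)\le r_{k(Q)},\ \omega_Q>t\}\le CMe^{-ct^2}.$$

*Proof.* For each of the fields $X=X_1,\dots,X_s$ put $\Delta(y,v)=X(y+2v)-2X(y+v)+X(y)$. The spectral representation and (4) give

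$$|E\Delta(y,v)X(z)|\le C|v|^{2H}\ \text{ for all }z,\qquad E\Delta(y,v)^2\le C|v|^{2H}. \tag{15}$$

Iterate the identity $X(y+v)-X(y)=\frac12(X(y+2v)-X(y))-\frac12\Delta(y,v)$. The remainder tends to zero almost surely by (4), so

$$X(y+v)-X(y)=-\sum_{j\ge0}2^{-j-1}\Delta(y,2^jv).$$

Fix $Q$ of level $k$. For $i\ge1$, $j\ge0$ and each edge $(y,y+v)$ of the grid $2^{-k-i}Z^N\cap2Q$, consider the variables

$$\xi=\pm\Delta(y,2^jv)/|2^jv|^H,$$

and call $m=i+j$ their rank. There are at most $C2^{Nm}$ variables of rank $m$.

Suppose every variable is at most $x$ times its rank. Then the increments along the edges of the $i$-th grid are at most $Cxi2^{-iH}r_k$ in absolute value. Chaining over $i$ gives $\omega_Q\le Cx+2L$. Thus $\omega_Q>t\ge4L$ forces some variable of some rank $m$ to exceed $ctm$.

By (15), such a variable equals $\hat g$ for a function $g$ with $\|g\|\le C$ and $\|g\|_\infty\le C2^mr_k$. Apply (9) with $\tau$ a small constant multiple of $tm$, and sum over the variables:

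$$P\{J_Q(F)\le r_k,\ \omega_Q>t\}\le C\sum_{m\ge1}2^{Nm}e^{-ct^2m^2}P\{J_Q(F)\le Ct4^mr_k\}.$$

Multiplying by $w_Q$, summing over $Q$ and using the hypothesis completes the proof. ∎

By Lemmas 1 and 2 there is a constant $t_0$, the same for all series, with the following property. Call $Q$ *regular* if it meets $S$ and $\omega_Q\le t_0$. Then

$$\sum_{Q\in\mathcal Q_k}P\{Q\text{ is regular}\}\ge\tfrac34\nu_k . \tag{16}$$

Put $t_1=t_0+L$. All points of a regular cube of level $k$ are $t_1r_k$-optimal for some problem. Together with Lemma 1, this gives for $t\ge t_1$

$$\tfrac34\nu_k\le2^{Nk}\int_DP\{y\text{ is }tr_k\text{-optimal for some }\lambda\}\,dy\le Ct^{N/H}\nu_k . \tag{17}$$

**Theorem 1 (on the cost of an arbitrary series)** *For every series (1)–(2) in the model (3), all $0<\varepsilon\le\varepsilon_0$ and all $0<\alpha\le\varepsilon^{4N/H}$,*

$$n(\varepsilon,\alpha)\asymp\ln^\kappa(1/\alpha)\;T\big(H^{-1}\log_2(1/\varepsilon)\big). \tag{18}$$

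*The algorithm of Section 3 attains the upper bound. If it makes $n$ trials, it uses at most $n/p+C(\ln(1/\varepsilon)+\ln\ln(1/\alpha))$ iterations on $p$ processors.*

*Proof.* Let $K$ be the largest integer with $r_K\ge\varepsilon$.

*Upper bound.* By (13) the algorithm has the required accuracy. Let $K'$ be its last stage. Since $\varepsilon\ge e^{-\theta}$, we have $K'\le C\theta$.

Let $j$ be the least integer with $2^{jH}\ge2\beta\sqrt{\theta+K'}$. Then $2^{Nj}\le C\theta^\kappa$. For $k<K'$ we have $\varepsilon<2\rho_k\le r_{k-j}$, so $k-j\le K$. In particular $K'\le K+j+1$. Each stage has at most one iteration with fewer than $p$ trials, which gives the bound on iterations.

On $\Omega$, the inequality $R(Q)\ge0$ and (13) imply $G_Q(F)\le2\rho_k\le2^{jH}r_k$. By (14) and Lemma 1, the contribution of $\Omega$ to the mean number of trials is at most

$$1+2^N\sum_{k<K'}Z_k(2^{jH})\le1+2^N\sum_{k<j}2^{Nk}+C2^{Nj}T(K)\le C\theta^\kappa T(K).$$

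The complement of $\Omega$ contributes at most $C\alpha2^{NK'}\le C\alpha\,\varepsilon^{-N/H}\theta^\kappa\le C\theta^\kappa$.

*Lower bound.* Take any method with finite mean cost that fails with probability at most $\alpha$. Let $Q\in\mathcal Q_k$ with $k\le K$, and let $Q'\subset Q$ be a cube of level $k+d$. Put

$$g=L(t_1+3)2^{dH}b_{Q'}^\circ\mathbf 1,\qquad\text{so that}\quad\|g\|^2\le C_24^{dH}.$$

Choose $d$ as the largest integer with $C_24^{dH}\le\theta/8$. For small $\varepsilon_0$ we have $d\ge1$ and $2^{Nd}\asymp\theta^\kappa$.

Suppose that the method succeeds on $F$, that $Q$ is regular, and that no trial falls in the interior of $Q'$. With the same random choices, its run on $F-g$ is identical. But $y_{Q'}$ is $t_1r_k$-optimal for some $\lambda$, so passing to $F-g$ lowers the minimum of that problem by at least $3r_k\ge3\varepsilon$. The method therefore fails on $F-g$.

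Apply (8) with $\tau=1/2$ to the failure set, and average over the random choices using Jensen's inequality. The situation just described has probability at most $\alpha^{1/2}e^{\theta/8}=\alpha^{3/8}$.

Call $Q$ *full* if each of its subcubes of level $k+d$ has a trial point in its interior. Since $2^{Nk}\le\varepsilon^{-N/H}\le\alpha^{-1/4}$, the mean number of regular cubes of level $k$ that are not full is at most

$$\alpha^{-1/4}\big(\alpha+2^{Nd}\alpha^{3/8}\big)\le C\theta^\kappa\alpha^{1/8}\le\tfrac14$$

for small $\varepsilon_0$. By (16), the mean number of full cubes of level $k$ is at least $\nu_k/2$.

Call a dyadic cube *branching* if at least two of its children have trial points in their interiors. The sets of trial points interior to the branching cubes are distinct, have at least two elements, and are pairwise nested or disjoint. So there are no more branching cubes than trials. A full cube of level $k$ contains $2^{N(d-1)}$ branching cubes of level $k+d-1$. The mean number of trials is therefore at least $2^{N(d-1)}T(K)/2\ge c\theta^\kappa T(K)$. ∎

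*Remark 1.* The lower bound holds even for methods that know $F_0$ and return only the optimal values. The algorithm does not use $F_0$, and it also returns $\varepsilon$-optimal points.

*Remark 2.* Every method needs at least $n(\varepsilon,\alpha)/p$ iterations on average. The algorithm is thus also optimal in order in parallel time whenever $p\le n(\varepsilon,\alpha)/(\ln(1/\varepsilon)+\ln\ln(1/\alpha))$.

We now turn to the mean error and to the position of the minimizers.

**Lemma 3** *For one problem, the probability that there are two $\eta$-optimal points at distance greater than $2^{1-k}$ is at most $C\eta2^{k(2N+H)}$. In particular, the minimizer is almost surely unique.*

*Proof.* Such points lie in disjoint cubes $Q,Q'\in\mathcal Q_k$ with $|\min_Q\varphi_\lambda-\min_{Q'}\varphi_\lambda|\le\eta$. Put $g=b_Q\mathbf 1$, which vanishes on $Q'$. Write $F=F'+\xi g/\|g\|$, where $\xi=\hat g/\|g\|$ is standard normal and independent of $F'$.

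Given $F'$, the difference of the two minima increases in $\xi$ with slope at least $cr_k$. It thus lies in $[-\eta,\eta]$ with probability at most $C\eta/r_k$. There are at most $2^{2Nk}$ pairs of cubes. ∎

**Theorem 2 (on the mean error and the location of the minimizers)** *Let $\varepsilon\le\varepsilon_0$ and $\ell=\ln(1/\varepsilon)$. For every series (1)–(2) in the model (3),*

$$c\,\ell^\kappa T(c\ell)\le n(\varepsilon)\le C\ell^\kappa T(C\ell). \tag{19}$$

*If the series has at most $1/\varepsilon$ problems, the same bounds hold for $n^*(\varepsilon)$. The algorithm of Section 3 attains the upper bounds.*

*Proof.* If $Ee\le\varepsilon$, then $P\{e>\sqrt\varepsilon\}\le\sqrt\varepsilon$. Theorem 1 with failure probability $\sqrt\varepsilon$ and accuracy $\varepsilon^{H/(8N)}$ gives the lower bound. Also $n^*(\varepsilon)\ge n(\varepsilon)$.

For the upper bounds, run the algorithm with accuracy $\eta=\varepsilon^{2N+4}$ and $\alpha=\eta^{4N/H}$. Its cost is as in (19). Its error is at most $\eta$ on $\Omega$ and at most $\omega_D+L$ always. By (5), $Ee\le\eta+C\sqrt\alpha\le C\varepsilon^2$.

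Now apply Lemma 3, with $\varepsilon/4<2^{1-k}\le\varepsilon/2$, to each of at most $1/\varepsilon$ problems. Outside an event of probability at most $C\varepsilon^2$, all distances $|\hat y_\lambda-y_\lambda^*|$ are at most $\varepsilon/2$. They never exceed $1$. The total mean error is thus at most $\varepsilon/2+C\varepsilon^2\le\varepsilon$. ∎

*Remark 3.* For one problem $1\le\nu_k\le2^N$, so its cost is of order $\ell^{1+\kappa}$. This is the unit used in the table of Section 1.

*Remark 4.* If $q$ problems have independent black boxes and each trial addresses one of them, their joint cost is at least the sum of the separate costs. Indeed, simulating the other boxes turns a method for the series into a randomized method for any one problem.

## 5 Results for the standard scalarizations

In this section $s\ge2$, the criteria follow (3), and $\ell=\ln(1/\varepsilon)$.

### 5.1 Weighted sums

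Let $\varphi_u=\langle u,F\rangle$ for $u\in U$, where $U$ is a nonempty subset of the simplex $\{u\ge0:\sum u_j=1\}$. An uncountable $U$ is replaced by a countable dense subset. This loses nothing, because both the minima and the best trial values are continuous in $u$. Let $\mathcal C(U,\delta)$ be the least number of balls of radius $\delta$ covering $U$.

**Theorem 3 (on weighted sums)** *For every $U$ and every $k\ge1$, we have $\nu_k\asymp\mathcal C(U,1/k)$. Consequently, for $\varepsilon\le\varepsilon_0$,*

$$n(\varepsilon)\asymp\mathcal C(U,1/\ell)\;\ell^{1+\kappa}.$$

*The same holds for $n^*(\varepsilon)$ if $\#U\le1/\varepsilon$.*

The proof perturbs the objective on all scales around a point $y\in D$. For any function $V$ write $V_y(z)=V(z)-V(y)$. Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ for $1/2\le|z|\le1$ and vanishes unless $1/4<|z|<2$. For $j\ge0$ put $g_j(z)=r_j\chi(2^j(z-y))$ and

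$$M_j(V)=r_j^{-1}\max_{|z-y|\le2^{-j}}|V_y(z)|,\qquad W_j(V)=r_j^{-1}\min_{2^{-j-2}\le|z-y|\le2^{1-j}}(V_y(z))_+ ,$$

the latter for scalar $V$. At most three of the $g_j$ are nonzero at any point. Hence on $D$

$$|V_y|\le\sum_{j<k}M_j(V)g_j+M_k(V)r_k,\qquad (V_y)_+\ge\tfrac13\sum_{j<k}W_j(V)g_j . \tag{20}$$

The facts of Section 2 apply to each scalar field $\langle w,F\rangle$ with $c\le|w|\le C$, with uniform constants.

**Lemma 4** *Let $V$ be such a scalar field. For finite sequences of real $a_j$ and of $\mu_j\ge0$,*

$$\Big\|\sum a_jg_j\Big\|^2\le C\sum a_j^2, \tag{21}$$

$$E\exp\Big(-\sum\mu_jW_j(V)\Big)\le\exp\Big(-c\sum\mu_j+C\sum\mu_j^2\Big). \tag{22}$$

*Proof.* For $i\le j$, the $W_2^\sigma$ inner product of $g_i$ and $g_j$ is bounded in absolute value by $\|g_i\|_{W_2^{\sigma+H}}\|g_j\|_{W_2^{\sigma-H}}$. By (10) this is at most $C2^{-(j-i)H}$, which proves (21).

By (5), with probability at least $1/2$ we have $|V_y|\le Cr_j$ on the ball $|z-y|\le2^{1-j}$. Take a smooth function of bounded norm that vanishes at $y$ and equals $(C+1)r_j$ on the shell defining $W_j$. On that event, adding this function makes $W_j\ge1$. So (8) gives $P\{W_j(V)\ge1\}\ge c$, and $EW_j(V)\ge c$.

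Adding a function $h$ to $V$ changes $W_j$ by at most $m_j=r_j^{-1}\max_{|z-y|\le2^{1-j}}|h_y(z)|$. Let $\tilde h$ be the Fourier transform of $h$. For integer $i$, let $h_i^2$ be the integral of $|\zeta|^{2\sigma}|\tilde h|^2$ over $2^i\le|\zeta|<2^{i+1}$. The Cauchy–Schwarz inequality on these shells gives

$$m_j\le C2^{jH}\int\min\{1,2^{-j}|\zeta|\}\,|\tilde h|\,d\zeta\le C\sum_i\min\{2^{(j-i)H},2^{(i-j)(1-H)}\}\,h_i .$$

By Young's inequality, $\sum m_j^2\le C\|h\|^2$. Thus $\Phi=\sum\mu_jW_j(V)$ is Lipschitz along the Cameron–Martin space, with a constant $l$ satisfying $l^2\le C\sum\mu_j^2$. The concentration inequality $Ee^{-(\Phi-E\Phi)}\le e^{l^2/2}$ [12] now gives (22). ∎

We also use two results on Gaussian measures. The measure of a translate of a convex set is a log-concave function of the translation [11]. For a centered measure, the probability of an intersection of closed symmetric convex sets is at least the product of their probabilities [15].

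*Proof of Theorem 3.* Covering numbers change by a bounded factor when the radius is halved. The bounds on the cost therefore follow from those on $\nu_k$ and Theorem 2. For bounded $k$ both $\nu_k$ and $\mathcal C(U,1/k)$ are of order one, so let $k$ be large.

Fix $u\in U$ and write $\varphi=\varphi_u$. Put $m=AA^Tu/\langle u,AA^Tu\rangle$ and $Y=F-\varphi m$. The field $Y$ is uncorrelated with $\varphi$, hence independent of it. Also $|m|\le C$ and $\langle u,Y\rangle=0$. For $|u'-u|\le c$ we therefore have

$$\varphi_{u'}=\langle u',m\rangle\varphi+\langle u'-u,Y\rangle,\qquad \tfrac12\le\langle u',m\rangle\le2 . \tag{23}$$

By (5), choose a constant $t_2\ge2t_1+1$ with $P\{M_k(\varphi-E\varphi)\le t_2-L\}\ge1/2$. Define

$$B_y=\{f:f_y\ge-t_2r_k\text{ on }D\},\qquad P_y=P\{\varphi\in B_y\}.$$

The set $B_y$ is convex. By (17) for the single problem $u$,

$$\int_DP_y\,dy\le C2^{-Nk}. \tag{24}$$

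*Upper bound.* The quantity $\nu_k$ is subadditive in $U$. So it suffices to prove $\nu_k\le C$ when $U$ lies within distance $c_0/k$ of $u$, for a small constant $c_0$. Put $\eta=2sc_0/k$.

If $y$ is $t_1r_k$-optimal for some $u'\in U$, then (23) gives $\varphi_y\ge-2t_1r_k-\eta|Y_y|$ on $D$. By (20), either $\eta M_k(Y)>1$ or

$$\varphi+\eta\sum_{j<k}M_j(Y)g_j\in B_y .$$

The first event has probability at most $Ce^{-ck^2}\le C2^{-Nk}$. For the second, condition on $Y$ and use (8) with $\tau=1/k$, together with (21). Its probability is at most

$$P_y^{1-1/k}\,E\exp\Big(\frac{Cc_0^2}{k}\sum_{j<k}M_j(Y)^2\Big)\le P_y^{1-1/k}\max_jEe^{Cc_0^2M_j(Y)^2}\le CP_y^{1-1/k},$$

by convexity and (5), if $c_0$ is small. Jensen's inequality and (24) give $\int_DP_y^{1-1/k}dy\le C2^{-Nk}$. Now (17) yields $\nu_k\le C$.

*Lower bound.* We first show that, whenever $\eta=|u-u'|$ is below a small constant,

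$$P\{y\text{ is }t_1r_k\text{-optimal for both }u\text{ and }u'\}\le P_y\,e^{-c\eta k}. \tag{25}$$

The case $\eta=0$ is trivial, so let $\eta>0$. Put $I=\ln(1/P_y)$.

Each shell defining $W_j$ meets $D$. Hence $\varphi\in B_y$ implies

$$\sum_{j<k}W_j(-\varphi)\le t_2\sum_{j<k}r_k/r_j\le C .$$

Apply (22) to $-\varphi$, with all $\mu_j$ equal to a small constant. For large $k$ this gives $I\ge c_1k$, with a constant $c_1>0$.

Consider the function

$$\psi(a)=\ln P\Big\{\varphi-\sum_{j<k}a_jg_j\in B_y\Big\},\qquad a\in R^k .$$

If $M_j(\varphi-E\varphi)\le b-L$ for all $j<k$ and $M_k(\varphi-E\varphi)\le t_2-L$, then $\varphi+b\sum_{j<k}g_j\in B_y$ by (20). These conditions are symmetric and convex. By the correlation inequality and (5), a large constant $b$ gives

$$\psi(-b,\dots,-b)\ge-c_1k/4-\ln2\ge-I/2 . \tag{26}$$

By (6), $\psi$ is therefore finite and smooth everywhere. It is concave by log-concavity. It is nonincreasing in each $a_j$, since $g_j\ge0$ and $g_j(y)=0$.

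Put $\mu=-\nabla\psi(0)\ge0$. By (6), $\mu_j=E(\hat g_j\mid\varphi\in B_y)$. Jensen's inequality with (21), and concavity, give the two sides of

$$-I-\langle\mu,a\rangle-C\sum a_j^2\le\psi(a)\le-I-\langle\mu,a\rangle . \tag{27}$$

Use the left side with $a=-\mu/(2C)$ and $\psi\le0$. Use the right side with (26). This yields

$$\sum\mu_j^2\le4CI,\qquad \sum\mu_j\ge I/(2b). \tag{28}$$

Now put $d=(u-u')/\eta$ and $V=\langle d,Y\rangle$. Then $V=\langle w,F\rangle$ with $w=d-\langle d,m\rangle u$. Since $\sum d_j=0$, we have $d=w-(\sum w_j)u$. Hence $1/(s+1)\le|w|\le C$, and Lemma 4 applies to $V$.

On the event in (25), relations (23) and (20) give

$$\varphi_y\ge\frac\eta2(V_y)_+-2t_1r_k\ge\frac\eta6\sum_{j<k}W_j(V)g_j-t_2r_k\qquad\text{on }D .$$

The field $V$ is independent of $\varphi$. By (27), (22) and (28), the probability of this is at most

$$P_y\,E\exp\Big(-\frac\eta6\sum\mu_jW_j(V)\Big)\le P_y\exp(-c\eta I+C\eta^2I).$$

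Since $I\ge c_1k$, this proves (25) for small $\eta$.

Finally, choose a $1/k$-separated set $U'\subset U$ with $\#U'\ge c\,\mathcal C(U,1/k)$ and with diameter small enough for (25). Let $J(y)$ be the number of $u\in U'$ for which $y$ is $t_1r_k$-optimal. By (17) for single problems, $\int_DEJ\,dy\ge\frac342^{-Nk}\#U'$. By (24) and (25),

$$\int_DEJ^2\,dy\le C2^{-Nk}\sum_{u,u'\in U'}e^{-ck|u-u'|}\le C2^{-Nk}\#U' .$$

The Cauchy–Schwarz inequality gives $\int_DP\{J>0\}\,dy\ge c2^{-Nk}\#U'$. The right side of (17) then yields $\nu_k\ge c\,\#U'$. ∎

*Remark 5.* On a uniform grid of $q$ weights the cost is of order $\min\{q,\ell^{s-1}\}\,\ell^{1+\kappa}$. Thus reuse of trials saves at most a constant factor until $q$ reaches $\ell^{s-1}$. Beyond that point, all further problems together add only a constant factor.

*Remark 6.* For the whole simplex $\nu_k\asymp k^{s-1}$. This parallels the order $\ln^{s-1}n$ of the mean number of vertices of the convex hull of an $n$-step random walk [16], which rests on exchangeable increments. The proof above needs no such structure and allows any $N$. Inequality (25) is a form of the sensitivity of Gaussian minimizers known as chaos [17].

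### 5.2 Reference-point problems

Now let $\Psi_\lambda(z)=\max_j(z_j-\lambda_j)$, where $\lambda\in R^s$.

**Theorem 4 (on reference-point problems)** *There is a constant $\gamma>0$ such that the following holds for $\varepsilon\le\varepsilon_0$.*

1. *For any $q$ reference points, $E\,\#S\le Cq^{1-\gamma}$ and $n(\varepsilon)\le Cq^{1-\gamma}\ell^{1+\kappa}$. If $q\le1/\varepsilon$, the same bound holds for $n^*(\varepsilon)$.*
2. *For every $q$ there are $q$ reference points such that $n(\varepsilon)\ge cq^\gamma\ell^{1+\kappa}$ whenever $\varepsilon\le1/q$.*

*Proof of statement 1.* Fix $\lambda$ and write $\Psi=\Psi_\lambda$. Let $\iota(z)$ be the largest of the numbers $z_j-\lambda_j$ minus the second largest. For integer $k$ put $\pi_k=P\{\iota(F(y_\lambda^*))\le r_k\}$. We show that, uniformly in $\lambda$,

$$\pi_k\le C2^{-ck}. \tag{29}$$

For $Q\in\mathcal Q_k$ define the 4-Lipschitz functional

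$$J_Q(f)=\min_{y\in Q}\Big[\Psi(f(y))-\min_D\Psi(f)+\iota(f(y))\Big].$$

Put $z_k=\sum_{Q\in\mathcal Q_k}P\{J_Q(F)\le r_k\}$, so that $\pi_k\le z_k$ for $k\ge0$. For $1<x\le2$ and an integer $K\ge0$, put

$$\Xi=1+\sum_{k=0}^Kx^kz_k .$$

The constants below do not depend on $x$, $K$ or $\lambda$. Passing to ancestors as in (14) gives

$$\sum_{k=0}^Kx^k\sum_{Q\in\mathcal Q_k}P\{J_Q(F)\le2^{jH}r_k\}\le2^{(N+1)j}\,\Xi,\qquad j\ge0 . \tag{30}$$

Let $B_{Q,i}$ be the set of $f$ for which $J_Q(f)\le r_k$, $\omega_Q\le t_3$, and $\Psi(f(y))=f_i(y)-\lambda_i$ at some point $y$ attaining $J_Q(f)$. By (30) and Lemma 2, a large constant $t_3$ gives

$$\sum_{k=0}^Kx^k\sum_{Q,i}P\{F\in B_{Q,i}\}\ge\tfrac34\Xi-1 . \tag{31}$$

Put $\tau=8t_3+8$ and $g=\tau b_Q(2\cdot\mathbf 1-e_i)$, where $e_i$ is the $i$-th unit vector. Take $f\in B_{Q,i}$ with its point $y$, and let $\bar y$ minimize $\Psi(f-g)$ over $D$. Then

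$$\min_D\Psi(f)-2\tau b_Q(\bar y)\le\Psi((f-g)(\bar y))\le\Psi((f-g)(y))\le\min_D\Psi(f)+r_k-\tau r_k .$$

Hence $b_Q(\bar y)\ge r_k/4$, and in particular $\bar y\in2Q$.

Consider the differences $(f_i-\lambda_i)-(f_j-\lambda_j)$ for $j\ne i$. At $y$ the least of them lies in $[0,r_k]$. Moving to $\bar y$ changes each by at most $2t_3r_k$, and subtracting $g$ raises each by $\tau b_Q(\bar y)$. Therefore

$$r_k<\iota((f-g)(\bar y))\le2\tau r_k\le r_{k-j_0}$$

for a constant integer $j_0$.

Thus $F+g\in B_{Q,i}$ implies that $y_\lambda^*\in2Q$ and $r_k<\iota(F(y_\lambda^*))\le r_{k-j_0}$. On the other hand, $F-g\in B_{Q,i}$ implies $J_Q(F)\le(1+8\tau)r_k$. Combining (7), the Cauchy–Schwarz inequality, (30) and (31), we obtain

$$\big(\tfrac34\Xi-1\big)_+^2\le C\,\Xi\sum_{k=0}^Kx^k(\pi_{k-j_0}-\pi_k)\le C\,\Xi\,\big(2^{j_0}+(x^{j_0}-1)\Xi\big).$$

For $x$ close enough to $1$, this bounds $\Xi$ independently of $K$. Inequality (29) follows.

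Now consider $q$ reference points and a level $k$. By (5), outside an event of probability at most $C2^{Nk}e^{-c/r_k}\le Cr_k$, the oscillation of $F$ on every cube of $\mathcal Q_k$ is at most $\sqrt{r_k}$. By (29), the mean number of problems with $\iota(F(y_\lambda^*))\le2\sqrt{r_k}$ is at most $Cq2^{-ck}$.

Outside the exceptional event, each remaining problem satisfies $\varphi_\lambda=f_i-\lambda_i$, with a single index $i$, throughout a cube $Q\in\mathcal Q_k$ containing $y_\lambda^*$. By uniqueness, two such problems with the same pair $(Q,i)$ have the same minimizer. Hence

$$E\,\#S\le s2^{Nk}+Cq2^{-ck}.$$

Choosing $2^{Nk}\asymp\sqrt q$ gives $E\,\#S\le Cq^{1-\gamma}$. Since $\nu_j\le2^NE\,\#S$ for all $j$, Theorem 2 completes the proof of statement 1.

*Proof of statement 2.* First take all rational reference points. Denote the solution set by $\bar S$ and the mean cube counts by $\bar\nu_k$. Every $\bar y\in\bar S$ is weakly Pareto optimal: for each $z\in D$ there is $j$ with $f_j(z)\ge f_j(\bar y)$.

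For $Q\in\mathcal Q_k$ fix two children $Q_1,Q_2$ and put

$$\tau=2t_0+1,\qquad g=\tau b_{Q_1}^\circ(\mathbf 1+e_1)+\tau b_{Q_2}^\circ(\mathbf 1+e_2).$$

Suppose that $Q$ is regular for $f$, with a solution $\bar y\in Q$. Let $\lambda=f(\bar y)-\tau r_k(\mathbf 1+e_1)$. Then $\Psi_\lambda(f-g)$ is

- at most $t_0r_k$ at the center of $Q_1$;
- at least $\tau r_k$ outside $Q_1\cup Q_2$, by weak Pareto optimality;
- at least $(\tau-t_0)r_k$ on $Q_2$, as its first coordinate shows.

Its minimizers therefore lie in $Q_1$, and the same is true for nearby rational $\lambda$. By symmetry, $Q_2$ also contains a solution for $f-g$.

The mean number of cubes of level $k$ with two children meeting $\bar S$ is at most $\bar\nu_{k+1}-\bar\nu_k$. Apply (7) to the set of $f$ for which $Q$ is regular, and sum over $Q$. By (16) and Lemma 1,

$$\big(\tfrac34\bar\nu_k\big)^2\le C(\bar\nu_{k+1}-\bar\nu_k)Z_k(4\tau)\le C(\bar\nu_{k+1}-\bar\nu_k)\bar\nu_k .$$

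Hence $\bar\nu_k\ge2^{ck}$.

Now consider the nested grids $\Lambda_k=2^{-k}Z^s\cap[-2^k,2^k]^s$, which have at most $3^s4^{sk}$ points. If $\|F\|_\infty\le2^k$, each $\bar y\in\bar S$ is $2^{-k}$-optimal for the point of $\Lambda_k$ nearest to $F(\bar y)$. So any series containing $\Lambda_k$ has

$$Z_k(1)\ge\bar\nu_k-2^{Nk}P\{\|F\|_\infty>2^k\}\ge2^{ck}-C .$$

By Lemma 1 and $\nu_k\ge1$, such a series has $\nu_k\ge c2^{ck}$.

For bounded $q$ the claim follows from Theorem 2 and $\nu_k\ge1$. Otherwise choose $q$ points containing the largest grid $\Lambda_{k_1}$ that fits, so that $k_1\ge c\ln q$. By (19) and monotonicity, $n(\varepsilon)\ge c\ell^{1+\kappa}\nu_k$ for all $k\le c\ell$. Since $\ell\ge\ln q$, the choice $k=\lfloor c\ln q\rfloor\le k_1$ with a small $c$ proves statement 2, after decreasing $\gamma$ if necessary. ∎

## 6 Conclusions

For rough Gaussian criteria, the cost of uniform convergence has been determined, up to constant factors, for every series (1)–(2) at small accuracy $\varepsilon$ and failure probability $\alpha\le\varepsilon^{4N/H}$. It equals $\ln^{N/(2H)}(1/\alpha)$ times the mean size of the dyadic tree spanned by the solutions, down to side $\varepsilon^{1/H}$. A single parallel algorithm attains this order.

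For the mean error, the cost of weighted sums stops growing, in order of magnitude, at $\ln^{s-1}(1/\varepsilon)$ times that of one problem. For reference-point problems, the cost per problem falls at least as a power of their number, wherever the reference points are placed. For at most $1/\varepsilon$ problems, both conclusions also hold with accuracy measured at the minimizers.

The constants depend on the dimension and on the model, and the best exponents in Theorem 4 have not been identified. Smoother criteria are not covered. Neither are series whose problems have different feasible sets, such as those produced by dimension reduction.

## References

1. Barkalov, K., Strongin, R.: Solving a set of global optimization problems by the parallel technique with uniform convergence. J. Glob. Optim. 71, 21–36 (2018)
2. Gergel, V., Kozinov, E.: Efficient multicriterial optimization based on intensive reuse of search information. J. Glob. Optim. 71, 73–90 (2018)
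3. Žilinskas, A.: On the worst-case optimal multi-objective global optimization. Optim. Lett. 7, 1921–1928 (2013)
4. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977 (2021)
5. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
6. Strongin, R.G., Sergeyev, Ya.D.: Global Optimization with Non-Convex Constraints. Sequential and Parallel Algorithms. Kluwer, Dordrecht (2000)
7. Calvin, J.M.: A lower bound on complexity of optimization on the Wiener space. Theor. Comput. Sci. 383, 132–139 (2007)
8. Calvin, J.M., Hefter, M., Herzwurm, A.: Adaptive approximation of the minimum of Brownian motion. J. Complexity 39, 17–37 (2017)
9. Grill, J.-B., Valko, M., Munos, R.: Optimistic optimization of a Brownian. Advances in Neural Information Processing Systems 31 (2018)
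10. Zhang, R., Golovin, D.: Random hypervolume scalarizations for provable multi-objective black box optimization. Proc. Mach. Learn. Res. 119, 11096–11105 (2020)
11. Bogachev, V.I.: Gaussian Measures. American Mathematical Society, Providence (1998)
12. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)
13. Shekhar, S., Javidi, T.: Gaussian process bandits with adaptive discretization. arXiv:1712.01447 (2017)
14. Molchan, G.M.: Maximum of a fractional Brownian motion: probabilities of small values. Commun. Math. Phys. 205, 97–111 (1999)
15. Royen, T.: A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat. 48, 139–145 (2014)
16. Kabluchko, Z., Vysotsky, V., Zaporozhets, D.: Convex hulls of random walks: expected number of faces and face probabilities. Adv. Math. 320, 595–629 (2017)
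17. Chatterjee, S.: Superconcentration and Related Topics. Springer, Cham (2014)
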